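\documentclass[twoside, 11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[sort&compress, numbers]{natbib}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\cM{\mathcal{M}}
\def\bbR{\mathbb{R}}
\def\eps{\epsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{An Axiomatic Definition of Flat Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose four axioms for a rule that partitions a population into clusters: the rule creates no new modes; it resolves well-separated Gaussian mixtures; it is invariant under similarities of the space and powers of the density; and each cluster depends, in a stable way, only on the density in its vicinity. The axioms do not refer to a flow or a direction of ascent, nor do they specify the number of clusters. We prove that, for Morse densities in any dimension, exactly one rule satisfies them, up to cluster boundaries: the partition of Fukunaga and Hostetler into the basins of attraction of the gradient flow. This answers a question of Arias-Castro and Coda. In dimension two or more, none of the four axioms can be omitted, and no rule satisfying them is affine equivariant.
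\end{abstract}

\section{Introduction}
\label{sec:intro}

A statistician who clusters a sample usually hopes to learn something about the population it was drawn from. For this to make sense, one has to say what the clusters of the population are. How a distribution ought to be clustered when it is completely known is the first question raised by \citet{vonluxburg2005} in their outline of a statistical theory of clustering.

Two nonparametric answers were given in 1975. The hierarchical answer is the cluster tree of \citet{hartigan1975}, made of the connected components of the upper level sets of the density. The flat answer, due to \citet{fukunaga1975} and formalized by \citet{chacon2015}, groups together the points that gradient ascent carries to the same mode. It is known as modal clustering, and it is the target of mean shift and related algorithms.

The first answer now rests on axioms \cite{thomann2015, ariascastro2024}. The second has remained a construction, and one that involves a choice. There are many ways of climbing a hill, and they lead to different partitions, all compatible with the cluster tree. It is also unclear why a partition should come from hill climbing in the first place. \citet{ariascastro2024} close their axiomatic study of the cluster tree by asking whether natural axioms lead to the partition of Fukunaga and Hostetler.

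We show that they do. We consider an arbitrary rule that assigns to each Morse density a partition into connected open sets. We ask that it create no new modes and that it resolve well-separated Gaussian mixtures. We also ask that it keep two features of the cluster tree, namely invariance and locality. Our main result, Theorem~\ref{thm:main}, says that such a rule is modal clustering. That there is one cluster per mode, that the clusters are the basins of a flow, and that this flow is the gradient flow, are all part of the conclusion. No regularity of the cluster boundaries is assumed.

The characterization also shows what cannot be had. The cluster tree is both local and equivariant under all affine maps. For a flat clustering, our axioms are incompatible with equivariance under even one affine map that is not a similarity, such as a change of units in one of several variables (Theorem~\ref{thm:affine}).

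\subsection{Related Work}

Most axiomatic work on clustering concerns finite data sets. \citet{kleinberg2002} proved that three properties of a flat clustering function are incompatible. Characterizations of single linkage were obtained by \citet{jardine1971}, \citet{zadeh2009} and \citet{carlsson2010}. Recently, \citet{kuroda2026} showed that uncountably many methods satisfy hierarchical versions of Kleinberg's axioms. Two themes of this literature reappear below: invariance under monotone transformations \cite{jardine1971, zadeh2009}, and locality \cite{ackerman2010, carlsson2013}.

At the population level, the closest works are those of \citet{thomann2015} and \citet{ariascastro2024}. Both define a hierarchical clustering on simple distributions and extend it by approximation. Neither yields a partition of the population. \citet{ariascastro2023a, ariascastro2023b} relate the two definitions of 1975 by showing that repeated metric projection onto higher level sets follows the gradient flow in the limit. There, a mechanism for moving points is chosen at the outset. We are not aware of an earlier characterization of modal clustering among all partition rules. The same partition is used in chemistry to define the atoms of a molecule, where it is justified on quantum mechanical grounds \cite{bader1990}, and where `transferability', a relative of our locality, has been discussed as an axiom \cite{ayers2000}.

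Deriving a differential equation from locality and from Euclidean and contrast invariance is in the spirit of the axiomatic approach to image processing of \citet{alvarez1993}, although an evolution is postulated there and none is here. Our proof borrows the use of barriers and of sup-convolution from the theory of viscosity solutions \cite{crandall1992}, and relies on the flow invariance criterion of \citet{bony1969} and \citet{brezis1970}.

\subsection{Content}

Section~\ref{sec:prelim} sets up notation and definitions. In Section~\ref{sec:axioms} we introduce the axioms, check that modal clustering satisfies them, and state the main theorem. Uniqueness is proved in Section~\ref{sec:unique}, which ends with a variant that uses three conditions only. Section~\ref{sec:impossible} contains two impossibility results, and Section~\ref{sec:discussion} is a discussion. Appendix~\ref{sec:independence} shows that the axioms are independent, and Appendix~\ref{sec:technical} contains two technical lemmas.

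\section{Preliminaries}
\label{sec:prelim}

We work in $\bbR^d$, $d \ge 1$, with standard basis $e_1, \dots, e_d$. Smooth means $C^\infty$. We say that $f_n \to f$ \emph{smoothly} on an open set if the functions and all their derivatives converge uniformly on its compact subsets. A \emph{local maximum of $f$ on} a set $K$ is a point $x \in K$ such that $f(y) \le f(x)$ for all $y \in K$ close enough to $x$. A \emph{mode} is a local maximum on $\bbR^d$. A \emph{similarity} is a map $y \mapsto a + rOy$ with $a \in \bbR^d$, $r > 0$ and $O$ orthogonal.

\begin{definition}[\textbf{Morse density}]
A Morse density is a smooth, integrable function $f : \bbR^d \to (0, \infty)$ that tends to zero at infinity and has finitely many critical points, all nondegenerate. We do not require that $f$ integrate to one. The class of Morse densities is denoted by $\cM$.
\end{definition}

Throughout, $u = \log f$. The functions $u$ and $f$ have the same critical points and the same gradient lines.

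\begin{definition}[\textbf{Flat clustering and clustering rule}]
A flat clustering is a collection of disjoint, nonempty, connected open sets, called clusters, whose union has full Lebesgue measure. Two flat clusterings are equivalent if their clusters have the same closures. A clustering rule assigns a flat clustering to each $f \in \cM$.
\end{definition}

Asking that clusters be connected open sets corresponds to the first axiom of \cite{ariascastro2024}. Since clusters are open and disjoint, the closure of one does not meet another. In particular,
\begin{equation}
\label{boundary}
\text{a boundary point of a cluster belongs to no cluster.}
\end{equation}
It also follows that corresponding clusters in equivalent clusterings differ by a null set.

Let $f \in \cM$ and consider a vector field
\begin{equation}
\label{field}
V(x) = M(x) \nabla u(x),
\end{equation}
where $M(x)$ is a symmetric positive definite matrix depending smoothly on $x$. The following facts are standard. Since $u$ increases along nonconstant trajectories of $V$ and has compact upper level sets, every trajectory converges to a critical point. The \emph{basin} of a mode, meaning the set of points whose trajectories converge to it, is open and connected, and its closure is forward invariant. By the stable manifold theorem, the points attracted to the other critical points form a null set. Thus the basins of $V$ form a flat clustering.

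\begin{definition}[\textbf{Modal clustering}]
The modal clustering of $f \in \cM$ consists of the basins of the vector field $\nabla u$.
\end{definition}

We will recognize invariant sets by means of the following notion, which makes sense for any closed set.

\begin{definition}[\textbf{Exterior normal}]
\label{def:normal}
A unit vector $\xi$ is an exterior normal of a closed set $K$ at $x \in K$ if, for some $\rho > 0$, the open ball with center $x + \rho\xi$ and radius $\rho$ does not meet $K$. Given $u$, we say that $\xi$ is \emph{oblique} if $0 < \ip{\xi}{\nabla u(x)} < |\nabla u(x)|$.
\end{definition}

\begin{lemma}[\cite{bony1969, brezis1970}]
\label{lem:bony}
Let $K$ be closed and $V$ locally Lipschitz. If $\ip{\xi}{V(x)} \le 0$ whenever $\xi$ is an exterior normal of $K$ at $x$, then every trajectory of $V$ that starts in $K$ stays in $K$.
\end{lemma}

\begin{proof}
We recall the argument. Let $\gamma$ be such a trajectory on a compact time interval, and let $\delta(s)$ be the squared distance from $\gamma(s)$ to $K$. If $x \in K$ is nearest to $\gamma(s)$, then $\gamma(s) - x$ is zero or a positive multiple of an exterior normal at $x$. The upper right derivative of $\delta$ at $s$ is therefore at most
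\[
2\ip{\gamma(s) - x}{V(\gamma(s))} \le 2\ip{\gamma(s) - x}{V(\gamma(s)) - V(x)} \le 2L\delta(s),
\]
where $L$ is a local Lipschitz constant. As $\delta(0) = 0$, Gr\"onwall's inequality gives $\delta \equiv 0$.
\end{proof}

\section{Axioms}
\label{sec:axioms}

The axioms below are conditions on a clustering rule. The clusters of $f$ are those that the rule assigns to $f$.

\subsection{Axioms for Morse Densities}

\subsubsection{Axiom 1: Clustering creates no new modes}

A cluster $C$ is a population in its own right, supported on $\overline{C}$ and with density proportional to $f$ there. A mode of this population lying on the boundary of $C$ would be produced by the cut. We rule this out:
\begin{equation}
\tag{A1}\label{a1}
\text{If $C$ is a cluster of $f$, every local maximum of $f$ on $\overline{C}$ belongs to $C$.}
\end{equation}
This is a flat counterpart of the third axiom of \cite{ariascastro2024}, by which a cluster is denser than its surroundings. It allows a cluster to contain any number of modes.

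\subsubsection{Axiom 2: Well-separated Gaussian components are resolved}

A rule should find clusters in the most clear-cut case. Let $\phi_1, \dots, \phi_k$ be any positive multiples of centered normal densities, and let $a_{n,1}, \dots, a_{n,k}$ be any points such that $|a_{n,i} - a_{n,j}| \to \infty$ for $i \ne j$. We require:
\begin{equation}
\tag{A2}\label{a2}
\begin{gathered}
\text{If $f_n \in \cM$ and $f_n - \textstyle\sum_i \phi_i(\cdot - a_{n,i}) \to 0$ both uniformly and in $L^1$, then,}\\
\text{for $n$ large enough, no cluster of $f_n$ contains two of the centers $a_{n,i}$.}
\end{gathered}
\end{equation}
This plays the role of Kleinberg's richness axiom \cite{kleinberg2002}, and is close in spirit to the disjoint additivity of \cite{thomann2015}. It does not say where the boundaries between the components should be.

\subsubsection{Axiom 3: Clustering is invariant}

The clusters should not depend on the choice of origin, orthogonal axes or unit of length. Moreover, Hartigan's tree, as a collection of sets, is unchanged when an increasing transformation is applied to $f$, so the same is true of any partition derived from it. We only ask for this invariance for powers:
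\begin{equation}
\tag{A3}\label{a3}
\begin{gathered}
\text{For any similarity $T$, any $c > 0$ and any $p \ge 1$, the clusters of $c\,(f \circ T)^p$}\\
\text{are the sets $T^{-1}(C)$, where $C$ is a cluster of $f$.}
\end{gathered}
\end{equation}

\subsubsection{Axiom 4: Clusters are determined locally}

Whether a group is a cluster should be decided by the density on and around that group. Adding or removing a subpopulation elsewhere should not affect it. And since a density is only ever known approximately, small errors should not separate two of its members. Accordingly, for any cluster $C$ of $f$ and any open set $U \supseteq \overline{C}$, we require:
\begin{gather}
\tag{A4a}\label{a4a}
\text{If $h \in \cM$ and $h = f$ on $U$, then $C$ is a cluster of $h$.}\\[1ex]
\tag{A4b}\label{a4b}
\begin{gathered}
\text{If $f_n \in \cM$ and $f_n \to f$ smoothly on $U$, then any two given points of $C$}\\
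\text{belong to a common cluster of $f_n$ for $n$ large enough.}
\end{gathered}
\end{gather}
In neither part is anything assumed outside $U$. Hartigan's clusters have the corresponding properties. A component of $\{f \ge \lambda\}$ is also a component of $\{h \ge \lambda\}$ when $h = f$ around it. It lies within one component of $\{h \ge \lambda - \eps\}$ as soon as $|h - f| \le \eps$ on it, which is the source of the stability of the cluster tree \cite{eldridge2015}.

\subsection{Comparison with Modal Clustering}

Modal clustering satisfies the following stronger form of the first axiom, which says that the clusters are unimodal:
\begin{equation}
\tag{A1*}\label{a1s}
\text{If $C$ is a cluster of $f$, then $f$ has exactly one local maximum on $\overline{C}$, and it belongs to $C$.}
\end{equation}

\begin{lemma}
\label{lem:unimodal}
A rule that satisfies \eqref{a1s} satisfies \eqref{a1} and \eqref{a2}.
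\end{lemma}

\begin{proof}
Only \eqref{a2} needs an argument. For large $n$, $f_n$ is strictly smaller on the unit sphere around $a_{n,i}$ than at $a_{n,i}$. If a cluster $C$ contains $a_{n,i}$, a maximizer of $f_n$ over the intersection of $\overline{C}$ with the closed unit ball around $a_{n,i}$ is thus a local maximum on $\overline{C}$. Two centers in $C$ would give two local maxima.
\end{proof}

\begin{proposition}
\label{prp:existence}
Modal clustering satisfies \eqref{a1s} and all four axioms.
\end{proposition}

\begin{proof}
Write $V = \nabla u$, and let $B$ be the basin of a mode $m$.

For \eqref{a1s}, take $x \in \overline{B} \setminus \{m\}$. Let $r$ be small enough that the closed ball of radius $r$ around $x$ contains no critical point, except possibly $x$. On the shell $\{y : r/2 \le |y - x| \le r\}$ we have $\ip{\nabla u}{V}/|V| \ge c$ for some $c > 0$. Take $x_n \in B$ tending to $x$. For large $n$, the trajectory from $x_n$ crosses the shell on its way to $m$, and so reaches a point of $B$ at distance $r$ from $x$ where $u \ge u(x_n) + cr/2 > u(x)$. As $r$ is arbitrarily small, $x$ is not a local maximum on $\overline{B}$. This proves \eqref{a1s}, and Lemma~\ref{lem:unimodal} gives \eqref{a1} and \eqref{a2}.

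For \eqref{a3}, if $T(y) = a + rOy$, the gradient of $\log (c\,(f \circ T)^p)$ is $pr\, O^\top (\nabla u \circ T)$. Hence $T$ maps its trajectories to those of $\nabla u$, up to a change of speed.

For \eqref{a4a}, the vector fields of $f$ and $h$ agree on $U$, so $m$ is a mode of $h$ whose basin contains $B$. Conversely, suppose that a trajectory of $h$ starts outside $B$ and converges to $m$. At the last time it is outside $B$ it is at a point of $\partial B$. From then on it stays in $\overline{B}$, so it is a trajectory of $f$. That point is therefore in $B$, which is impossible as $B$ is open.

For \eqref{a4b}, let $u_n = \log f_n$ and let $V_n$ be the vector field of $f_n$. Choose a closed ball in $B$, centered at $m$, on which $\nabla^2 u$ is negative definite. Choose $\lambda < u(m)$ so that the component $N$ of $\{u \ge \lambda\}$ containing $m$ is interior to that ball. Then $V$ points strictly inward on $\partial N$. For large $n$ so does $V_n$, and $u_n$ is strictly concave on the ball. All trajectories of $V_n$ that enter $N$ then converge to the same mode of $f_n$. The trajectories of $V$ from two given points of $B$ reach the interior of $N$ in finite time without leaving $B$. By continuous dependence on the vector field, those of $V_n$ also reach $N$ for large $n$.
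\end{proof}

Our main result is the converse.

\begin{theorem}
\label{thm:main}
In any dimension $d \ge 1$, a clustering rule that satisfies the four axioms assigns to every $f \in \cM$ a clustering equivalent to its modal clustering. Thus, up to equivalence, modal clustering is the only rule that satisfies the axioms.
\end{theorem}

\section{Uniqueness}
\label{sec:unique}

In this section we prove Theorem~\ref{thm:main}. Until Section~\ref{sec:three}, we fix a rule that satisfies the four axioms.

The idea is as follows. We construct a test density whose clusters are confined to orthants by symmetry, and which is log-linear on a cone. By Axiom~3, any density can be made almost log-linear by magnifying it around a regular point. If a cluster has an oblique normal at that point, there is room next to it to insert the part of an orthant where the test density is not log-linear. Locality then forces the two clusters to overlap. From this we deduce that clusters are unions of basins, and a second use of locality separates the basins.

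\subsection{A Density Whose Clusters Are Forced by Symmetry}

\begin{lemma}
\label{lem:ties}
Every cluster of $f \in \cM$ contains a mode. No cluster contains two global maximizers of $f$.
\end{lemma}

\begin{proof}
Since $f$ vanishes at infinity, it attains its maximum over the closure of a cluster. By \eqref{a1} it does so in the cluster, which is open, so the maximizer is a mode.

Let $m_1, \dots, m_k$ be all the global maximizers. By \eqref{a3} we may assume that $f(m_i) = 1$. Define
\[
f_n(y) = f(y/\sqrt{n})^n, \qquad a_{n,i} = \sqrt{n}\, m_i, \qquad \phi_i(y) = \exp\big(\tfrac12 y^\top \nabla^2 u(m_i)\, y\big).
\]
There are $r, c > 0$ such that the balls of radius $r$ around the $m_i$ are disjoint, $u(x) \le -c|x - m_i|^2$ on the $i$th ball, and $u \le -c$ outside these balls. By Taylor's formula, $f_n(a_{n,i} + y) \to \phi_i(y)$ locally uniformly in $y$, and $f_n(a_{n,i} + y) \le e^{-c|y|^2}$ for $|y| < r\sqrt{n}$. Hence $f_n(a_{n,i} + y)\, \mathbb{I}\{|y| < r\sqrt{n}\} \to \phi_i(y)$ uniformly and in $L^1$. At distance at least $r\sqrt{n}$ from all the centers, $f_n(y) \le e^{-c(n-1)} f(y/\sqrt{n})$, and this bound tends to zero uniformly and in $L^1$. So \eqref{a2} applies, and for large $n$ no cluster of $f_n$ contains two of the $a_{n,i}$. By \eqref{a3}, no cluster of $f$ contains two of the $m_i$.
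\end{proof}

In particular, there are finitely many clusters, and their closures cover $\bbR^d$. From now on we write a point of $\bbR^d$ as $y = (w, t)$, with $w \in \bbR^{d-1}$ and $t \in \bbR$.

\begin{lemma}
\label{lem:test}
Let $d \ge 2$ and $\kappa > 0$, and define $\ell(y) = t + \kappa \sum_{i} w_i$. There exist $g = e^G \in \cM$, a cluster $D$ of $g$, a point $z \in D$ with $\ell(z) < 1$, and an open set $U \supseteq \overline{D}$, such that
\begin{equation}
\label{linear}
G(y) = t \quad \text{for all } y \in U \text{ with } \ell(y) \le 2.
\end{equation}
\end{lemma}

\begin{proof}
Consider the even function
\[
\omega(s) = \sqrt{1 + s^2} + \frac{2}{\sqrt{1 + s^2}} - 3.
\]
It satisfies $|s| - 3 \le \omega(s) \le |s|$. Its critical points are a local maximum at $0$ and minima at $\pm 1$, all nondegenerate. Let $\Phi$ be a smooth function that vanishes on $(-\infty, 3]$, with $\Phi'' > 0$ on $(3, \infty)$ and $\Phi'(s) \to \infty$ as $s \to \infty$. Define
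\[
G(w,t) = t - \Phi\big(t + W(w)\big), \qquad W(w) = \kappa \sum_{i=1}^{d-1} \omega(w_i).
\]
The map $(w,t) \mapsto (w,s)$ with $s = t + W(w)$ is a volume-preserving diffeomorphism of $\bbR^d$. In the new coordinates the variables separate:
\[
G = \big(s - \Phi(s)\big) - \kappa \sum_i \omega(w_i).
\]
The function $s - \Phi(s)$ has a single critical point, a nondegenerate maximum, and tends to $-\infty$ at least linearly in both directions. Therefore $g = e^G \in \cM$. Its modes are $2^{d-1}$ points, one for each $w \in \{-1, 1\}^{d-1}$, and they are all global maximizers. By Lemma~\ref{lem:ties}, each cluster of $g$ contains exactly one mode.

Let $\sigma_i$ be the reflection that changes the sign of $w_i$. Since $g \circ \sigma_i = g$, by \eqref{a3} it permutes the clusters of $g$. A cluster that meets the hyperplane $\{w_i = 0\}$ meets its own image, and so equals it. Along with a mode $m$, it would then contain the mode $\sigma_i(m) \ne m$. Hence no cluster meets any of these hyperplanes.

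Let $Q = \{y : w_i > 0 \text{ for all } i\}$. The set $Q \cap \{\ell < 1\}$ is open and nonempty, so it contains a point $z$ of some cluster $D$. Since $D$ is connected and avoids the hyperplanes, $D \subseteq Q$. The open set $U = \{y : \kappa \sum_i (|w_i| - w_i) < 1\}$ contains $\overline{Q}$. If $y \in U$ and $\ell(y) \le 2$, then
\[
t + W(w) \le t + \kappa \sum_i |w_i| < \ell(y) + 1 \le 3,
\]
which gives \eqref{linear}.
\end{proof}

\subsection{Gradient Lines Do Not Leave Clusters}

The next result is the heart of the proof.

\begin{proposition}
\label{prp:oblique}
If $C$ is a cluster of $f \in \cM$, then $\overline{C}$ has no oblique exterior normal.
\end{proposition}

\begin{proof}
Suppose that $\xi$ is an oblique exterior normal at $x$, with radius $\rho$ as in Definition~\ref{def:normal}. Then $d \ge 2$ and $x \in \partial C$. By \eqref{a3}, we may assume that $x = 0$, $u(0) = 0$ and $\nabla u(0) = e_d$. The last coordinate of $\xi$ is then positive and the others are not all zero. After an orthogonal change of the coordinates $w$, we may further assume that $\xi$ is a positive multiple of $(\kappa, \dots, \kappa, 1)$ for some $\kappa > 0$. Let $\ell, g, G, D, z, U$ be given by Lemma~\ref{lem:test} for this $\kappa$.

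We first magnify $f$, placing $x$ at $z$. Define
\[
u_n(y) = z_d + n\, u\Big(\frac{y - z}{n}\Big), \qquad f_n = e^{u_n}, \qquad C_n = z + nC.
\]
By \eqref{a3}, $C_n$ is a cluster of $f_n$, and $z \in \partial C_n$. By Taylor's formula, $u_n(y) \to t$ smoothly on $\bbR^d$. The set $\overline{C_n}$ does not meet the open ball $O_n$ with center $z + n\rho\xi$ and radius $n\rho$. These balls increase to the half-space $\{\ell > \ell(z)\}$, which contains $\{\ell \ge 1\}$. We can therefore choose $R_n \to \infty$ such that, for large $n$,
\[
S_n := \{y : \ell(y) \ge 1,\ |y| \le 2R_n\} \subseteq O_n.
\]

Next we insert the test density in $O_n$. Fix a smooth function $\theta$ equal to $0$ on $(-\infty, 1]$ and to $1$ on $[2, \infty)$, and define
\[
v_n(y) = u_n(y) + \theta(\ell(y))\, \big(1 - \theta(|y|/R_n)\big)\, \big(G(y) - t\big).
\]
Then $v_n = u_n$ outside the compact set $S_n$. By Lemma~\ref{lem:morse}, there is a smooth function $\psi_n$ with compact support in $O_n$ and $C^n$ norm at most $1/n$ such that $v_n + \psi_n$ has finitely many critical points, all nondegenerate. Let $h_n = \exp(v_n + \psi_n)$. It agrees with $f_n$ outside a compact subset of $O_n$, and in particular $h_n \in \cM$.

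We now apply locality to each of the two clusters. On the one hand, $h_n = f_n$ on an open set containing $\overline{C_n}$. By \eqref{a4a}, $C_n$ is a cluster of $h_n$. By \eqref{boundary}, $z$ belongs to no cluster of $h_n$.

On the other hand, smoothly on $\bbR^d$,
\[
\log h_n(y) \to t + \theta(\ell(y))\, \big(G(y) - t\big).
\]
On $U$ this limit equals $G$: where $\ell \le 2$ this follows from \eqref{linear}, and where $\ell \ge 2$ we have $\theta(\ell) = 1$. Thus $h_n \to g$ smoothly on $U \supseteq \overline{D}$. Since $z \in D$, \eqref{a4b} implies that $z$ belongs to a cluster of $h_n$ for large $n$. This is a contradiction.
\end{proof}

\begin{proposition}
\label{prp:union}
Let $f \in \cM$ have modes $m_1, \dots, m_k$, with basins $B_1, \dots, B_k$ for the gradient flow. Each mode belongs to a cluster, and each cluster $C$ satisfies
\[
\overline{C} = \bigcup_{i :\, m_i \in C} \overline{B_i}.
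\]
\end{proposition}

\begin{proof}
Suppose that $\xi$ is an exterior normal of $\overline{C}$ at $x$ with $\ip{\xi}{\nabla u(x)} > 0$. By Proposition~\ref{prp:oblique}, $\xi = \nabla u(x)/|\nabla u(x)|$. Lemma~\ref{lem:flat} then shows that $x$ is a local maximum of $f$ on $\overline{C}$. As $x \in \partial C$, this contradicts \eqref{a1}. Hence Lemma~\ref{lem:bony} applies, and $\overline{C}$ is forward invariant under the gradient flow.

If $\overline{C}$ meets $B_i$, it follows that $m_i \in \overline{C}$, and then that $m_i \in C$ by \eqref{a1}. So at most one cluster has a closure that meets $B_i$. Since the closures cover $\bbR^d$, there is exactly one; it contains $m_i$, and its closure contains $B_i$. This gives one inclusion. The other holds because $C$ is open and the union of the basins is dense.
\end{proof}

\subsection{The Number of Clusters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
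By Proposition~\ref{prp:union}, whose notation we keep, it remains to show that no cluster of $f$ contains two modes. We raise all the modes to a common height, and then lower them back one at a time.

For each $i$, choose $\lambda_i < u(m_i)$ so close to $u(m_i)$ that, for some closed ball in $B_i$ centered at $m_i$, the part $N_i$ of the ball where $u \ge \lambda_i$ is interior to the ball. Let $\tau_i : \bbR \to \bbR$ be smooth, with $\tau_i' > 0$, equal to the identity on $(-\infty, \lambda_i]$, and such that $\tau_i(u(m_i)) = 1 + \max u$. For $0 \le j \le k$, let $f^{(j)}$ be the density obtained by replacing $u$ with $\tau_i \circ u$ on $N_i$ for every $i > j$. Each $f^{(j)}$ is in $\cM$ and has the same modes and gradient lines as $f$, hence the same basins. Also, $f^{(k)} = f$.

We show by induction on $j$ that each cluster of $f^{(j)}$ contains only one mode. For $j = 0$ this follows from Lemma~\ref{lem:ties}, as all the modes are global maximizers. Suppose that it holds for $f^{(j-1)}$, and let $C_i$ be the cluster of $f^{(j-1)}$ containing $m_i$. By Proposition~\ref{prp:union}, $\overline{C_i} = \overline{B_i}$. The densities $f^{(j-1)}$ and $f^{(j)}$ agree outside $N_j$, a compact set that does not meet $\overline{B_i}$ for $i \ne j$. By \eqref{a4a}, each $C_i$ with $i \ne j$ is a cluster of $f^{(j)}$. The only mode that any other cluster of $f^{(j)}$ can contain is $m_j$, which completes the induction.
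\end{proof}

\subsection{Unimodal Clusters}
\label{sec:three}

If one accepts from the start that clusters should be unimodal, then \eqref{a2} and \eqref{a4a} need not be assumed.

\begin{theorem}
\label{thm:three}
Up to equivalence, modal clustering is the only rule that satisfies \eqref{a1s}, \eqref{a3} and \eqref{a4b}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:unimodal}, such a rule satisfies \eqref{a1} and \eqref{a2}. We used \eqref{a4a} twice. The second use, to show that a cluster contains only one mode, is now unnecessary. The first was in Proposition~\ref{prp:oblique}, whose proof we complete differently, in the same notation.

Applied to a constant sequence, \eqref{a4b} shows that $C_n$ is contained in a cluster $E_n$ of $h_n$, so that $z \in \overline{E_n}$. Let $m$ be the mode of $g$ in $D$. By \eqref{a4b}, for large $n$ the points $z$ and $m$ belong to a common cluster of $h_n$, which must be $E_n$. On a small fixed sphere around $m$, $h_n$ is strictly smaller than $h_n(m)$ for large $n$. As in Lemma~\ref{lem:unimodal}, $h_n$ then has a local maximum on $\overline{E_n}$ inside that sphere. But if $m'$ is the mode of $f$ in $C$, then $z + nm' \in E_n$ is a mode of $h_n$, and it tends to infinity because $m' \ne 0$. This contradicts \eqref{a1s}.
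\end{proof}

\section{Two Impossibility Results}
\label{sec:impossible}

One might hope for a larger group of symmetries, or for a rule that also handles degenerate critical points. Neither is possible. We start with an example showing that the direction of ascent matters.

\begin{example}
\label{ex:skew}
For $d \ge 2$, let $f = e^u$ with
\[
u(x) = x_1^2 + \tfrac13 x_1^3 - \tfrac14 x_1^4 - x_2^4 - \sum_{i \ge 2} x_i^2.
\]
Then $f \in \cM$, its modes are $-e_1$ and $2e_1$, and its modal clusters are $\{x_1 < 0\}$ and $\{x_1 > 0\}$. We have $\nabla u(e_2) = -6e_2$. If $V$ is as in \eqref{field} with $M_{12}(e_2) \ne 0$, then $V$ crosses the hyperplane $\{x_1 = 0\}$ at $e_2$, so one of the two closed half-spaces is not forward invariant. The basins of $V$ are then not equivalent to the modal clustering.
\end{example}

\begin{theorem}
\label{thm:affine}
Let $T$ be an invertible affine map that is not a similarity. No rule satisfying the four axioms is such that, for all $f \in \cM$, $T$ maps the clusters of $f \circ T$ to those of $f$.
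\end{theorem}

\begin{proof}
Let $A$ be the linear part of $T$. Then $T$ maps the modal clusters of $f \circ T$ to the basins of $M \nabla u$, where $M = AA^\top$. By Theorem~\ref{thm:main}, if such a rule existed, these basins would be equivalent to the modal clustering of $f$, for every $f \in \cM$. Since $M$ is not a multiple of the identity, there are orthonormal coordinates in which $M_{12} \ne 0$. Example~\ref{ex:skew}, in these coordinates, gives a contradiction.
\end{proof}

\begin{proposition}
No rule satisfies the four axioms if the critical points of the densities in $\cM$ are allowed to be degenerate.
\end{proposition}

\begin{proof}
The restriction of such a rule to Morse densities would be equivalent to modal clustering. For $n \ge 2$, let
\[
\log f_n(x) = \int_0^{x_1} (s^2 - n^{-2})(1 - s)\, ds - \sum_{i \ge 2} x_i^2.
\]
This is a Morse density with modal clusters $\{x_1 < 1/n\}$ and $\{x_1 > 1/n\}$. It converges smoothly to a density $f$ with two critical points, of which only $e_1$ is a mode. By \eqref{a1}, every cluster contains a mode, so $f$ has a single cluster. That cluster contains a point with $x_1 < 0$ and a point with $x_1 > 1$. These points never share a cluster of $f_n$, which contradicts \eqref{a4b}.
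\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Extensions}

Infinite differentiability is only a convenience. For any $k \ge 2$, Theorems~\ref{thm:main} and~\ref{thm:three} hold, with the same proofs, for $C^k$ densities and with $C^k$ convergence in \eqref{a4b}.

We leave two questions open. First, \eqref{a4b} is more than ordinary continuity, since the densities $f_n$ are unconstrained away from the cluster. Axiom~4 cannot be omitted, but we do not know whether \eqref{a4b} can be weakened or removed when \eqref{a4a} is kept. Second, reflections are essential to Lemma~\ref{lem:test}. Without invariance under orthogonal maps there are many more rules, and one may ask whether they all arise from some form of hill climbing.

\subsection{Practical Implications}

By Theorem~\ref{thm:main}, a rule that is not equivalent to modal clustering violates an axiom, and it is often easy to see which. K-means with $K \ge 2$ violates \eqref{a1} on a normal density. Assigning each point to the nearest mode violates \eqref{a1} in Example~\ref{ex:skew}, where it creates a mode at $e_1/2$. Rules that merge the basins of weak modes, as in \cite{chazal2013}, also have to give up an axiom, which may well be reasonable when a resolution is dictated by the application.

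Theorem~\ref{thm:affine} bears on the common practice of standardizing or whitening the variables before running mean shift. This removes the dependence on the units, but makes each cluster depend on remote parts of the population. The theorem shows that no better method avoids this cost: an affine equivariant rule that satisfies the first three axioms must violate the fourth.

\appendix

\section{Independence of the Axioms}
\label{sec:independence}

\begin{proposition}
Let $d \ge 2$. For each of the four axioms, there is a rule that satisfies the other three and is not equivalent to modal clustering. In Axiom~3, none of the orthogonal maps, the dilations or the powers can be left out.
\end{proposition}

\begin{proof}
We first note that the proof of Proposition~\ref{prp:existence} gives \eqref{a1s}, and so \eqref{a1} and \eqref{a2}, for any rule that returns the basins of a field of the form \eqref{field}. It also gives \eqref{a4a} and \eqref{a4b} when $M(x)$ is a smooth function of finitely many derivatives of $u$ at $x$.

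\emph{Axiom 1.} Call a connected component of a level set $\{f = \lambda\}$ a contour, and call it regular if it contains no critical point. Let the clusters be the connected components of the union of the regular contours. They correspond to the edges of the Reeb graph \cite{reeb1946}. Each is diffeomorphic to a cylinder $\Sigma \times I$, with $\Sigma$ a compact connected manifold, $I$ an open interval, and $f$ equal to the second coordinate. No cluster contains a mode, so this rule violates \eqref{a1}. It is not equivalent to modal clustering, as the density of Example~\ref{ex:skew} has bounded clusters under it. It clearly satisfies \eqref{a3}.

Two points of a cluster are joined by a path along which $f$ is at least the smaller of its values at the endpoints. For large $n$ there is no such path between two centers, so \eqref{a2} holds. For \eqref{a4b}, any two points of a cluster lie in a compact cylinder $\Sigma \times J$. For large $n$, the contours of $f_n$ that meet it are regular graphs over $\Sigma$, so it lies in one cluster of $f_n$. For \eqref{a4a}, the contours of $f$ in $C$ are regular contours of $h$, so $C$ lies in a cluster of $h$. If the inclusion were strict, some $x \in \partial C$ would lie on a regular contour of $h$. That contour is a limit of contours in $C$, so it lies in $\overline{C}$ and is a regular contour of $f$. This contradicts \eqref{boundary}.

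\emph{Axiom 2.} Take the rule whose only cluster is $\bbR^d$.

\emph{Axiom 3.} Let $q = \nabla \Delta u$, let $\|\nabla^2 u\|$ be the Frobenius norm of the Hessian, and let $b = e_1 + e_2$. Consider the basins of \eqref{field} with $M$ equal to
\[
I + bb^\top, \qquad
I + \frac{qq^\top}{|\nabla u|^2 + \|\nabla^2 u\|^2}, \qquad \text{or} \qquad
I + \frac{qq^\top}{(|\nabla u|^4 + \|\nabla^2 u\|^2)^{3/2}}.
\]
The denominators do not vanish because $f$ is Morse. These rules satisfy Axioms 1, 2 and 4, and are invariant under translations and under multiplication of $f$ by a constant. The first is also invariant under dilations and powers, the second under orthogonal maps and powers, and the third under orthogonal maps and dilations. In Example~\ref{ex:skew}, $q(e_2) = 2e_1 - 24e_2$, so that $M_{12}(e_2) \ne 0$ in all three cases. None of these rules is therefore equivalent to modal clustering.

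\emph{Axiom 4.} Take the basins of \eqref{field} with the constant matrix $M = \big({-\sum_m \nabla^2 u(m)}\big)^{-1}$, where the sum is over the modes. If $T$ is an invertible affine map with linear part $A$, replacing $f$ by $c\,(f \circ T)^p$ replaces $M$ by $p^{-1} A^{-1} M A^{-\top}$, and $V$ by $A^{-1} (V \circ T)$. So this rule satisfies Axioms 1, 2 and 3, and is affine equivariant. By the proof of Theorem~\ref{thm:affine}, it is not equivalent to modal clustering.
\end{proof}

\section{Technical Lemmas}
\label{sec:technical}

The first lemma is a standard form of the density of Morse functions.

\begin{lemma}
\label{lem:morse}
Let $v$ be smooth, and suppose that outside a compact set $S$ it has finitely many critical points, all nondegenerate. For any open set $O \supseteq S$ and any $n \ge 1$, there is a smooth $\psi$ with compact support in $O$ and $C^n$ norm at most $1/n$ such that $v + \psi$ has finitely many critical points, all nondegenerate.
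\end{lemma}

\begin{proof}
Let $\eta$ be smooth, with compact support in $O$, and equal to $1$ on an open set $S' \supseteq S$. For $a \in \bbR^d$, let $\psi(y) = -\eta(y)\ip{a}{y}$. On the compact set $\operatorname{supp}(\eta) \setminus S'$ we have $|\nabla v| + |\det \nabla^2 v| > 0$, and for small $a$ this remains true of $v + \psi$. In $S'$, the critical points of $v + \psi$ are the solutions of $\nabla v = a$. They are nondegenerate when $a$ is a regular value of $\nabla v$, and by Sard's theorem there are arbitrarily small such $a$. All critical points of $v + \psi$ are then nondegenerate, hence isolated, so finitely many lie in $\operatorname{supp}(\eta)$.
\end{proof}

The second lemma deals with normals that point exactly along the gradient.

\begin{lemma}
\label{lem:flat}
Let $u$ be smooth and let $K$ be a closed set with no oblique exterior normal. If $\nabla u(x) \ne 0$ and $\nabla u(x)/|\nabla u(x)|$ is an exterior normal of $K$ at $x$, then $x$ is a local maximum of $u$ on $K$.
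\end{lemma}

\begin{proof}
We may assume that $x = 0$, $u(0) = 0$ and $\nabla u(0) = e_d$, and we write $y = (w,t)$. The exterior ball gives $t \le |y|^2/(2\rho)$ on $K$, so that $u(y) \le c_1 |y|^2$ for $y \in K$ near $0$. Since $y \mapsto (w, u(y))$ is a local diffeomorphism, $|y|^2 \le c_2 (|w|^2 + u(y)^2)$ near $0$. Let $N$ be a closed ball around $0$ on which these bounds hold, $c_1 c_2 |u| \le 1/2$, and $\partial_t u > 0$. With $L = 2c_1c_2 > 0$, we obtain
\begin{equation}
\label{parabola}
u(y) \le L|w|^2 \quad \text{for all } y \in K \cap N.
\end{equation}
If $d = 1$ this reads $u \le 0$, and we are done. Otherwise, for $a \in \bbR^{d-1}$, define
\[
\Theta_a(y) = u(y) - 2L|w - a|^2, \qquad \mu(a) = \max_{K \cap N} \Theta_a,
\]
and let $y_a = (w_a, t_a)$ be a maximizer. By \eqref{parabola}, $\mu(0) = 0$, and the origin is the only maximizer of $\Theta_0$. By compactness, $y_a \to 0$ as $a \to 0$.

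For small $a$, the point $y_a$ is thus interior to $N$, and
\[
\nabla \Theta_a(y_a) = \nabla u(y_a) - 4L\,(w_a - a, 0)
\]
has positive inner product with $\nabla u(y_a)$, as both vectors tend to $e_d$. Near $y_a$, $K$ is contained in $\{\Theta_a \le \Theta_a(y_a)\}$, so the direction of $\nabla \Theta_a(y_a)$ is an exterior normal of $K$ at $y_a$. It is not oblique, so $\nabla \Theta_a(y_a)$ is parallel to $\nabla u(y_a)$. The last coordinates of these two vectors are equal and nonzero, which forces $w_a = a$.

Consequently, for all small $a$ and $a'$,
\[
\mu(a') \ge \Theta_{a'}(y_a) = \mu(a) - 2L|a - a'|^2.
\]
Exchanging $a$ and $a'$ gives $|\mu(a) - \mu(a')| \le 2L|a - a'|^2$. So $\mu$ has zero derivative, and vanishes, in a neighborhood of $0$. For $y = (w,t) \in K$ near $0$, we conclude that $u(y) = \Theta_w(y) \le \mu(w) = 0 = u(0)$.
\end{proof}

\end{document}
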